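# VERNIER: SHARP LIMITS ON EXACT PARTITION INVARIANCE FOR SHARED PATCH TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Patch-based neural operators can be designed so that predictions on different partitions agree in the limit of refinement. We determine the cost of making them agree exactly at finite resolution. We consider uniform, non-overlapping grids. On each grid, a real-analytic encoder maps every patch to $m$ numbers without seeing its position, and an arbitrary locally Lipschitz processor follows. If the predictions on $k\ge2$ pairwise coprime grids coincide on an open set of inputs, their Jacobian has rank at most $m^{k/(k-1)}$ almost everywhere on that set, **however many tokens are used**. For any finite family of uniform grids, we characterize the largest rank exactly and show that point sampling attains it. On sufficiently fine pairwise coprime grids, the best exactly invariant approximation of a bi-Lipschitz operator on the unit ball of $C^s([0,1]^d)$ has error of order $m^{-sk/(d(k-1))}$. A construction we call **Vernier** attains this order. We also prove a logarithmic stability estimate at constant inputs for two coprime grids of comparable resolution. Finally, we obtain a separate rank bound, independent of the token count, for PINOT with an analytic lift and dense sources.

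## 1 INTRODUCTION

Patch-based surrogates for partial differential equations (PDEs) compress each spatial patch into a token of fixed width. Changing the partition at inference then trades computation for accuracy (Beyer et al., 2023; Mukhopadhyay et al., 2025). PINOT (Anonymous, 2026) supports this flexibility with a theorem: its predictions converge to one limit along every admissible refinement. The guarantee is asymptotic, so predictions on two finite partitions may still differ.

It is natural to ask whether a better encoder could remove this difference. A prediction that is the same on several partitions must be computable from the tokens of each one. The question is therefore how much information different tokenizations can have in common.

A grid with $M$ tokens of width $m$ stores $mM$ numbers. Two nested grids can share all of them. We show that grids with $32$ and $33$ patches per axis, or any other coprime pair, share at most $m^2$, independently of $M$. The cause is weight sharing: an analytic encoder that is blind to position must measure essentially the same things in every patch, and two such repeating patterns rarely coincide.

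Our contributions are as follows.

- **Exact capacity.** For position-blind analytic encoders on uniform grids, the largest rank of an exactly invariant model equals the optimum of an explicit combinatorial problem. For $k$ pairwise coprime grids, the sharp bound is $m^{k/(k-1)}$.
- **Optimal error.** For bi-Lipschitz operators and sufficiently fine pairwise coprime grids, we give matching upper and lower bounds on the error of these models.
- **Stability and scope.** We bound the linearization of approximately invariant models at constant inputs, treat PINOT's position-dependent encoder, and show that neither hypothesis on the encoder can simply be dropped.

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 METHODOLOGY

### 2.1 PROBLEM DEFINITION

Let $\Omega=[0,1)^d$, and fix positive integers $n_1,\dots,n_k$ with $k\ge2$. Grid $i$ divides $\Omega$ into $M_i=n_i^d$ half-open cubes of side $1/n_i$. A scalar input is observed on
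$$\mathbb X=\Omega\cap N^{-1}\mathbb Z^d,$$
where $N$ is any common multiple of the $n_i$. The source may thus be arbitrarily dense. Define the patch corners, the reference patch, and the offset of a point within its patch by
$$H_i=\Omega\cap n_i^{-1}\mathbb Z^d,\qquad \mathbb Y_i=\mathbb X\cap[0,1/n_i)^d,\qquad \pi_i(x)=x\bmod 1/n_i .$$

A **shared encoder** of width $m_i\ge1$ is a map $E_i:\mathbb R^{\mathbb Y_i}\to\mathbb R^{m_i}$. It produces the tokens and the prediction
$$T_i(v)=\big(E_i(v(h+\cdot))\big)_{h\in H_i},\qquad F_i=D_i\circ T_i. \tag{1}$$
The processor $D_i$, which includes the decoder, is any locally Lipschitz map into a normed space $\mathcal U$. It may use positional embeddings, patch measures and any number of attention layers. Encoders and processors may differ between grids. Any data passed from a patch to the processor count toward the width.

We call the model **analytic** if every $E_i$ is real-analytic on $\mathbb R^{\mathbb Y_i}$. This includes linear patch embeddings and networks built from SiLU, GELU, softmax and normalization with a positive stabilizing constant.

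The model is **exactly invariant** on a nonempty open set $\mathcal O\subseteq\mathbb R^{\mathbb X}$ if $F_1=\dots=F_k=:F$ there. A **readout** is a locally Lipschitz map $\rho:\mathcal U\to\mathbb R^r$, such as evaluation at target points. The **rank** of $F$ is the least $R$ such that, for every readout, the Jacobian of $\rho\circ F$ has rank at most $R$ almost everywhere on $\mathcal O$.

### 2.2 MODEL ARCHITECTURE

The optimal models are simple. Choose $X\subseteq\mathbb X$ with $|\pi_i(X)|\le m_i$ for all $i$. On grid $i$, let the encoder record the values at the offsets $\pi_i(X)$. Every tokenization then contains $v|_X$, so any locally Lipschitz function of $v|_X$ is an exactly invariant model. The largest rank available in this way is
$$\operatorname{Cap}=\max\big\{|X|:\ X\subseteq\mathbb X,\ \ |\pi_i(X)|\le m_i\text{ for all }i\big\}. \tag{2}$$

A **Vernier encoder** uses a sumset
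$$X=X_1+\dots+X_k \pmod 1,\qquad X_i\subseteq H_i. \tag{3}$$
The $i$th summand does not affect offsets on grid $i$. Hence $|\pi_i(X)|\le\prod_{j\ne i}|X_j|$, while $|X|$ can be the full product.

For example, take $d=1$, $(n_1,n_2)=(4,5)$ and
$$X=\{0,\tfrac14\}+\{0,\tfrac25\}=\{0,\ 0.25,\ 0.4,\ 0.65\}.$$
The offsets are $\{0,0.15\}$ on the first grid and $\{0,0.05\}$ on the second. Tokens of width two therefore share four values.

### 2.3 THEORETICAL ANALYSES

Our first result shows that no analytic encoder has larger rank than point sampling.

**Theorem 1 (Capacity of exact invariance).** *Every exactly invariant analytic model has rank at most $\operatorname{Cap}$. A linear model that is invariant on all inputs attains this rank. Moreover:*

*(a) If the $n_i$ are pairwise coprime and all widths equal $m$, then*
$$\operatorname{Cap}\le m^{k/(k-1)}.$$
*Equality holds when $m=a^{k-1}$ for an integer $a\le\min_iM_i$.*

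*(b) In general, let $g=\gcd(n_1,\dots,n_k)$. If $w_i\ge0$ and $\sum_{i:\,p\nmid n_i/g}w_i\ge1$ for every prime $p$, then*
$$\operatorname{Cap}\le g^d\prod_i m_i^{w_i}.$$

*(c) For two grids, $\operatorname{Cap}\le g^dm_1m_2$. Equality holds when $m_1\le(n_2/g)^d$ and $m_2\le(n_1/g)^d$.*

We next turn to accuracy. Let $s\ge1$ be an integer, and let $\mathcal B$ be the open unit ball of $C^s([0,1]^d)$. Let $\mathcal G^\dagger$ map bounded Borel functions on $\Omega$ into $\mathcal U$, with
$$\kappa^{-1}\|v-v'\|_\infty\le\|\mathcal G^\dagger(v)-\mathcal G^\dagger(v')\|_{\mathcal U}\le\kappa\|v-v'\|_\infty. \tag{4}$$
Examples are input reconstruction and the fixed-time solution operator of periodic constant-velocity transport with a Lipschitz reaction term. Put
$$e(F)=\sup_{v\in\mathcal B}\|F(v|_{\mathbb X})-\mathcal G^\dagger(v)\|_{\mathcal U}.$$
Let $e^*$ be the infimum of $e(F)$ over analytic models of width $m$ that are exactly invariant on the open set $\{v|_{\mathbb X}:v\in\mathcal B\}$.

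**Theorem 2 (Optimal error).** *Suppose the $n_i$ are pairwise coprime, and put $R_*=m^{k/(k-1)}$. Then*
$$e^*\ge c\,R_*^{-s/d}.$$
*If $\min_i n_i\ge2kR_*^{1/d}$, a Vernier encoder gives*
$$e^*\le C\,R_*^{-s/d}.$$
*The positive constants $c,C$ depend only on $d,s,k,\kappa$.*

On a single grid with a dense enough source, ordinary subsampling achieves error $O((mM)^{-s/d})$, which tends to zero under refinement. Exact invariance replaces this decay by a floor.

The obstruction also has an approximate form, which does not need analyticity.

**Theorem 3 (Stability).** *Let $n_1\le n_2\le2n_1$ be coprime, let both widths be $m$, and put $M=n_1^d$. Fix a readout $\rho$. Suppose $T_i$ and $\rho\circ F_i$ are differentiable at a constant input, and let $A_i$ be the Jacobian of $\rho\circ F_i$ there. Suppose*
$$\|A_1-A_2\|_{\mathrm{op}}\le\varepsilon\sigma,\qquad 0<\varepsilon<1,\quad \sigma>0.$$
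*Then the number of singular values of $A_1$ that are at least $\sigma$ is at most*
$$C_d\left(m^2+\frac{m^3M}{(\log(1/\varepsilon))^{d/(d+2)}}\right). \tag{5}$$

At fixed width, the number of such singular values per token therefore tends to zero as $M\to\infty$ and $\varepsilon\to0$, uniformly over encoders.

PINOT feeds absolute coordinates to its pointwise lift, so it needs a separate argument. By **dense-source PINOT** we mean the model that projects a lifted field $L(x,v(x))\in\mathbb R^{d_{\rm lift}}$ in $L^2$ onto polynomials of degree at most $K$ on each patch, and then processes the coefficients.

**Proposition 4 (PINOT).** *Suppose $L$ is real-analytic on $\mathbb R^d\times\mathbb R$ and each output value is a $C^1$ function of the coefficients. Put $m_0=d_{\rm lift}\binom{d+K}{d}$. If dense-source PINOT gives the same prediction on two coprime grids throughout an open subset of $C^s([0,1]^d)$, then its derivative at any finite target set has rank at most $m_0$ there. If that subset is $\mathcal B$, its worst-case sup-norm error for input reconstruction is at least $c_{d,s}m_0^{-s/d}$.*

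Thus, on two sufficiently fine coprime grids, a Vernier encoder storing $m_0$ numbers per patch achieves twice the error exponent available to an exactly invariant PINOT of this kind.

**Proposition 5 (Both encoder hypotheses matter).** *On any finite family of uniform grids, width $2^d$ permits an exactly invariant model of rank $\min_iM_i$ in either of two settings:*

*(a) the encoders are linear and may depend on the patch position, with invariance on all inputs;*

*(b) the encoders are shared and $C^\infty$, with invariance on some nonempty open set.*

## 3 EVALUATION ON EXAMPLES

Table 1 lists exact capacities for $d=2$ and $m=256$, with $N\ge512$ a common multiple of the resolutions. The first row is the full token storage of the coarser grid. The other rows follow from Theorem 1(a).

Table 1: **Largest rank of an exactly invariant analytic model.**

| Patches per axis | Capacity |
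|---|---:|
| 32, 64 | 262,144 |
| 32, 33 | 65,536 |
| 31, 32, 33 | 4,096 |
| 29, 31, 32, 33, 35 | 1,024 |

Agreement on nested grids therefore says little about agreement on other grids.

Pairwise coprimality also cannot be replaced by $g=1$. For distinct primes $p,q,r$ and $m\le\min(p,q,r)^d$, the grids $pq,qr,rp$ have capacity $m^3$. Theorem 1(b) with all weights equal to one gives the upper bound. A sum of three $m$-point sets from $p^{-1}\mathbb Z^d$, $q^{-1}\mathbb Z^d$ and $r^{-1}\mathbb Z^d$, taken modulo one, attains it.

## 4 CONCLUSION

For analytic, position-blind encoders, exact invariance on coprime grids limits a model by its token width, regardless of its token count. We determined the optimal rank and, for bi-Lipschitz operators on fine grids, the optimal error. PINOT with an analytic lift and dense sources has a similar ceiling, so its asymptotic guarantee cannot be made exact without an error floor. Proposition 5(a) shows one way around the ceiling: anchor the measurements to the domain rather than to the patches.

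We have not treated overlapping patches. We also do not know whether the logarithm in Theorem 3 can be replaced by a power of $1/\varepsilon$.

## A RELATED WORK

### A.1 FLEXIBLE TOKENIZATION

FlexiViT (Beyer et al., 2023) and Overtone (Mukhopadhyay et al., 2025) use one model at several patch sizes. Weighting attention by token mass accounts for merged tokens (Bolya et al., 2023) and gives continuum limits (Calvello et al., 2025). Du & Chen (2026) characterize this weighting by exact invariance under splits that copy a token's content, and give a perturbation bound when the content changes. Bartolucci et al. (2023) study equivalence between discretizations through frames and aliasing.

### A.2 MATHEMATICAL INGREDIENTS

Shift-invariant spaces with additional invariance are studied by Aldroubi et al. (2010) and Tessera & Wang (2011). Passing from a subspace to the leading points of its elements is standard in Gröbner theory, and appears in the linearized isoperimetric inequalities of Gromov (2008). Our counting step uses the inequalities of Loomis & Whitney (1949) and Shearer (Chung et al., 1986).

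The Vernier construction adapts the principle behind coprime arrays (Vaidyanathan & Pal, 2011). The passage from dimension to error is in the tradition of nonlinear widths (DeVore et al., 1989). The stability proof uses exponential weights, as in Combes & Thomas (1973), and the spread functional of Marzari & Vanderbilt (1997).

### A.3 RELATION TO OUR RESULTS

The closest works, PINOT and Du & Chen (2026), bound the discrepancy between tokenizations from above. We bound what a model can compute when that discrepancy vanishes, optimizing over encoders and processors. To our knowledge, the resulting capacity formula, optimal error and stability estimate are new.

## B THEORETICAL ANALYSIS

### B.1 SETTING AND ASSUMPTIONS

For a subspace $V\subseteq\mathbb R^{\mathbb Y_i}$, define
$$S_i(V)=\{\omega\in\mathbb R^{\mathbb X}:\ \omega(h+\cdot)\in V\text{ for every }h\in H_i\}.$$
We write $\operatorname{row}A$ for the row space of a matrix. Norms without a subscript are Euclidean.

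We use Rademacher's theorem, the area formula, Brouwer's theorem and McShane's extension of real-valued Lipschitz functions. We also use that a nonzero real-analytic function on $\mathbb R^p$ vanishes only on a null set.

The weighted Shearer inequality (Chung et al., 1986; Finner, 1992) reads as follows. Let $Z\subseteq\prod_{p\in I}G_p$ be a nonempty subset of a finite product of finite sets. If $I_i\subseteq I$ and $w_i\ge0$ satisfy $\sum_{i:\,p\in I_i}w_i\ge1$ for every $p\in I$, then
$$|Z|\le\prod_i|\operatorname{proj}_{I_i}Z|^{w_i}. \tag{6}$$

Finally, if $T_i$ and $\rho\circ F_i$ are differentiable at $v$, then
$$\operatorname{row}d(\rho\circ F_i)(v)\subseteq\operatorname{row}dT_i(v). \tag{7}$$
Indeed, $dT_i(v)u=0$ gives $T_i(v+tu)-T_i(v)=o(t)$. Since $\rho\circ D_i$ is locally Lipschitz, $d(\rho\circ F_i)(v)u=0$. Taking orthogonal complements gives (7).

### B.2 LINEAR TOKENS

**Lemma 6 (Leading points).** *If $\dim V_i\le m_i$ for all $i$, then $\dim\bigcap_iS_i(V_i)\le\operatorname{Cap}$.*

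*Proof.* Order $\mathbb R^d$ lexicographically. The leading point of a nonzero vector is the first point of its support. For a subspace $W$, let $\operatorname{lead}W$ be the set of leading points of its nonzero elements. Gaussian elimination gives $|\operatorname{lead}W|=\dim W$.

Put $W=\bigcap_iS_i(V_i)$. Suppose $\omega\in W$ has leading point $h+y$, where $h\in H_i$ and $y\in\mathbb Y_i$. The order is translation invariant, so $\omega(h+\cdot)\in V_i$ has leading point $y$. Hence
$$\pi_i(\operatorname{lead}W)\subseteq\operatorname{lead}V_i.$$
The set $X=\operatorname{lead}W$ is therefore admissible in (2). □

### B.3 ANALYTIC ENCODERS

A nonlinear encoder has a different Jacobian on each patch. We construct a curve of inputs along which all these Jacobians have the same limiting row space.

**Lemma 7 (Common limit).** *Let $E:\mathbb R^p\to\mathbb R^m$ be real-analytic, and let $r$ be the maximal rank of $dE$. There are an $r$-dimensional subspace $V$ and an integer $A_0\ge2$ with the following property. For all positive integers $a_1,\dots,a_p$ with $a_{j+1}\ge A_0a_j$, the matrix $dE(t^{a_1},\dots,t^{a_p})$ has rank $r$ for small $t>0$, and its row space converges to $V$ as $t\downarrow0$.*

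*Proof.* The case $r=0$ is trivial. Otherwise choose $r$ components of $E$ whose gradients are independent somewhere, and let $\Lambda(y)$ be the exterior product of these gradients. Wherever $\Lambda(y)\neq0$, it is the Plücker vector of $\operatorname{row}dE(y)$.

The Taylor series $\sum_\alpha\Lambda_\alpha y^\alpha$ at zero is nonzero. Order exponents by comparing the last coordinate first, then the preceding one, and so on. This is a well-order, so there is a least $\alpha^*$ with $\Lambda_{\alpha^*}\ne0$. Put $A_0=|\alpha^*|+2$.

Let $\alpha\ne\alpha^*$ have $\Lambda_\alpha\ne0$, and let $j$ be the largest index at which the two exponents differ. Then $\alpha_j>\alpha_j^*$. With $a_0=0$,
$$\sum_l a_l(\alpha_l-\alpha_l^*)\ge a_j-|\alpha^*|a_{j-1}>0.$$
Substitution into the convergent series gives
$$t^{-\sum_la_l\alpha_l^*}\Lambda(t^{a_1},\dots,t^{a_p})\longrightarrow\Lambda_{\alpha^*}.$$
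The Grassmannian is closed in its Plücker embedding, so $\Lambda_{\alpha^*}$ represents an $r$-dimensional subspace $V$. This subspace does not depend on the $a_j$. □

**Proposition 8 (Generic intersection).** *For analytic shared encoders and almost every $v\in\mathbb R^{\mathbb X}$,*
$$\dim\bigcap_i\operatorname{row}dT_i(v)\le\operatorname{Cap}.$$

*Proof.* Apply Lemma 7 to each $E_i$, listing $\mathbb Y_i$ lexicographically. This gives subspaces $V_i$ of dimensions $r_i\le m_i$. Let $A$ be an integer exceeding all the constants $A_0$. List $\mathbb X$ lexicographically as $x_1,x_2,\dots$, and set
$$v_t(x_j)=t^{A^j}.$$
In every patch of every grid, successive exponents grow by a factor of at least $A$. Therefore
$$\operatorname{row}dT_i(v_t)\longrightarrow S_i(V_i)\qquad\text{for every }i.$$

If $Q_i$ are orthogonal projections, the intersection of their ranges is $\ker\sum_i(I-Q_i)$. Its dimension is upper semicontinuous in the $Q_i$. Lemma 6 thus gives the desired bound at $v_t$ for small $t>0$.

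To extend the bound, let $J_i(v)$ consist of the gradients of the $r_i$ components selected in Lemma 7, on all patches of grid $i$. At $v_t$, and outside a null set, these rows form a basis of $\operatorname{row}dT_i(v)$. At such points, the intersection is isomorphic to the kernel of
$$\mathcal J(v):(z_1,\dots,z_k)\longmapsto\big(J_1(v)^\top z_1-J_i(v)^\top z_i\big)_{i=2}^k.$$
The entries of $\mathcal J$ are analytic on $\mathbb R^{\mathbb X}$. A minor that is nonzero at $v_t$ is nonzero almost everywhere. Hence, almost everywhere, the nullity of $\mathcal J(v)$ is at most that of $\mathcal J(v_t)$. □

### B.4 FROM RANK TO ERROR

**Lemma 9.** *Let $F$ be locally Lipschitz and of rank at most $R$ on $\mathcal O=\{v|_{\mathbb X}:v\in\mathcal B\}$. Under (4),*
$$e(F)\ge c_{d,s}\,\kappa^{-1}(R+1)^{-s/d}.$$

*Proof.* Choose $R+1$ cubes from a uniform grid with $\lceil(R+1)^{1/d}\rceil$ cubes per axis. Inside each, place a rescaled copy $\varphi_j$ of a fixed smooth bump, equal to one at the center $y_j$. For $\delta=c_{d,s}(R+1)^{-s/d}$,
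$$v_z=\sum_jz_j\varphi_j\in\mathcal B\qquad\text{for all }z\in Q=[-\delta,\delta]^{R+1}.$$

By (4), each map $\mathcal G^\dagger(v)\mapsto v(y_j)$ is $\kappa$-Lipschitz. Extend these maps to $\mathcal U$ with the same constant, obtaining a readout $\rho$. For small $u\in\mathbb R^{\mathbb X}$, define
$$\Phi_u(z)=\rho\big(F(u+v_z|_{\mathbb X})\big),\qquad z\in Q.$$
Then $\|\Phi_0(z)-z\|_\infty\le\kappa e(F)$.

Suppose $\kappa e(F)<\delta$. By uniform continuity, there is $\delta'<\delta$ such that $\|\Phi_u(z)-z\|_\infty\le\delta'$ on $Q$ for all sufficiently small $u$. If $\|y\|_\infty\le\delta-\delta'$, the map
$$z\longmapsto y+z-\Phi_u(z)$$
sends $Q$ into itself and has a fixed point. Thus $\Phi_u(Q)$ contains a cube of positive volume.

On the other hand, $\rho\circ F$ is differentiable with rank at most $R$ outside a null set. By Fubini's theorem, for almost every small $u$, the point $u+v_z|_{\mathbb X}$ avoids that set for almost every $z$. For such $u$, the Lipschitz map $\Phi_u$ has zero Jacobian determinant almost everywhere. The area formula makes $\Phi_u(Q)$ a null set, a contradiction. □

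### B.5 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Rademacher's theorem, (7) and Proposition 8 show that the rank is at most $\operatorname{Cap}$. For a maximizer $X$ in (2), the model $F(v)=v|_X$ of Section 2.2 attains it.

For (b), regard $\mathbb X$ as a subgroup of $(\mathbb R/\mathbb Z)^d$. Then $\pi_i$ represents the quotient by $H_i$. Let $H_0=g^{-1}\mathbb Z^d/\mathbb Z^d$, and take the primary decomposition
$$\mathbb X/H_0=\prod_pG_p.$$
The subgroup $H_i/H_0$ has order $(n_i/g)^d$. Its component in $G_p$ is therefore trivial whenever $p\nmid n_i/g$. Consequently, the projection onto the factors indexed by $I_i=\{p:p\nmid n_i/g\}$ is determined by $\pi_i$.

Let $X$ be nonempty and admissible in (2), and let $Z$ be its image in $\mathbb X/H_0$. Then $|\operatorname{proj}_{I_i}Z|\le m_i$, and (6) gives
$$|X|\le g^d|Z|\le g^d\prod_im_i^{w_i}.$$

For (a), each prime divides at most one $n_i$, so we may take $w_i=1/(k-1)$. For equality, choose $|X_i|=a$ in (3). The groups $H_i$ have pairwise coprime orders, so their sum is direct. Thus $|X|=a^k$ and $|\pi_i(X)|\le a^{k-1}$.

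For (c), take $w_1=w_2=1$. For equality, let $X_1\subseteq H_1$ and $X_2\subseteq H_2$ represent $m_2$ and $m_1$ distinct cosets of $H_0$, respectively. Since $H_1\cap H_2=H_0$, the set $H_0+X_1+X_2$ has $g^dm_1m_2$ elements. It is admissible in (2). □

*Proof of Theorem 2.* The lower bound follows from Theorem 1(a) and Lemma 9.

For the upper bound, we must also spread the samples evenly. Put $b=\lfloor m^{1/(d(k-1))}\rfloor$. For digits $j_1,\dots,j_k\in\{0,\dots,b-1\}$, define
$$\xi(j)=\sum_{i=1}^k\frac{\lfloor n_ij_ib^{-i}\rfloor}{n_i}.$$
Since $n_i\ge2kb^k$,
$$0\le\sum_ij_ib^{-i}-\xi(j)<\sum_i\frac1{n_i}\le\tfrac12b^{-k}.$$
The sums $\sum_ij_ib^{-i}$ run through all multiples of $b^{-k}$ in $[0,1)$. Hence the set $\Xi$ of values $\xi(j)$ has $b^k$ points and contains zero. Its consecutive gaps, including the gap to $1$, lie between $\frac12b^{-k}$ and $\frac32b^{-k}$.

Take $X=\Xi^d\subseteq\mathbb X$, which has the form (3). Modulo $1/n_i$, the value $\xi(j)$ does not depend on $j_i$. Therefore
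$$|\pi_i(X)|\le b^{d(k-1)}\le m.$$

Suppose $b^k\ge s$. At each $x\in\Omega$, form the tensor-product Lagrange interpolant on the $s$ nearest nodes in each coordinate, breaking ties by a fixed rule. Call its value $\mathcal I(v|_X)(x)$. The gap bounds make the sum of the absolute interpolation weights at most $C_{d,s}$. The rule reproduces polynomials of degree below $s$ and uses nodes within $C_{d,s}b^{-k}$ of $x$. Taylor's theorem gives
$$\|v-\mathcal I(v|_X)\|_\infty\le C_{d,s}b^{-ks}\qquad(v\in\mathcal B).$$
If $b^k<s$, the same estimate holds with $\mathcal I=0$ and a larger constant.

The model $F(v)=\mathcal G^\dagger(\mathcal I(v|_X))$ has linear encoders and Lipschitz processors, and is invariant on all inputs. Since $b\ge\frac12m^{1/(d(k-1))}$, its error is at most $CR_*^{-s/d}$. □

### B.6 PROOF OF THEOREM 3

We need a quantitative substitute for leading points. For $\beta\in\mathbb R^d$, write
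$$V^\beta=\{e^{\beta\cdot y}f(y):f\in V\}.$$

**Lemma 10 (Concentration by tilting).** *Let $V\subseteq\mathbb R^{\mathbb Y_2}$ have dimension at most $m$, and let $\lambda>0$. There are $\beta\in[0,\lambda]^d$ and a union $U$ of at most $2m$ axis-parallel cubes of side*
$$\eta=\frac{200\,dm}{\sqrt{n_2\lambda}}$$
*such that $\|1_{U^c}f\|\le\|f\|/10$ for every $f\in V^\beta$.*

*Proof.* Assume $V\neq0$, and let the columns of $B$ be a basis of $V$. Let $\Pi_\beta$ be the orthogonal projection onto $V^\beta$, with entries $\Pi_\beta(x,y)$. Let $Y_l$ denote multiplication by the $l$th coordinate, and put
$$\phi(\beta)=\tfrac12\log\det\big(B^\top\operatorname{diag}(e^{2\beta\cdot y})B\big).$$
Differentiation gives
$$\partial_l\phi=\operatorname{tr}(\Pi_\beta Y_l)\in[0,m/n_2]$$
and
$$\partial_l^2\phi=2\operatorname{tr}(\Pi_\beta Y_l^2)-2\operatorname{tr}\big((\Pi_\beta Y_l)^2\big)=\sum_{x,y}\Pi_\beta(x,y)^2(x_l-y_l)^2.$$
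The average of $\partial_l^2\phi$ over $[0,\lambda]^d$ is thus at most $m/(n_2\lambda)$. We can therefore fix $\beta$ such that $\Pi=\Pi_\beta$ satisfies
$$\sum_{x,y}\Pi(x,y)^2\|x-y\|^2\le\frac{dm}{n_2\lambda}.$$

A uniformly shifted partition into cubes of side $\eta$ separates $x$ and $y$ with probability at most $\sqrt d\,\|x-y\|/\eta$. Also $\sum_{x,y}\Pi(x,y)^2\le m$. By Cauchy–Schwarz, some such partition satisfies
$$\sum_Q\ \sum_{x\in Q,\,y\notin Q}\Pi(x,y)^2\le\frac{dm}{\eta\sqrt{n_2\lambda}}=\frac1{200}. \tag{8}$$

Put $\tau_Q=\sum_{x\in Q}\Pi(x,x)$. We have $\Pi^2=\Pi$ and $\Pi(x,y)^2\le\Pi(x,x)\Pi(y,y)$, so the contribution of $Q$ to (8) is at least $\tau_Q-\tau_Q^2$.

Let $U$ be the union of the cubes with $\tau_Q\ge1/2$. There are at most $2m$ of them. Each remaining cube contributes at least $\tau_Q/2$ to (8), so their values $\tau_Q$ sum to at most $1/100$. The inequality $f(x)^2\le\Pi(x,x)\|f\|^2$ for $f\in V^\beta$ completes the proof. □

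*Proof of Theorem 3.* Write $n=n_1$ and $\ell=\log(1/\varepsilon)$. Constants $C$ depend only on $d$.

Let $V_i$ be the row space of $dE_i$ at the constant patch. By (7), $\operatorname{row}A_i\subseteq S_i(V_i)$. Let $W$ be the span of the right singular vectors of $A_1$ with singular value at least $\sigma$. Then $\dim W\le mM$, which proves (5) if $\varepsilon>1/100$. Assume from now on that $\varepsilon\le1/100$.

Each $\omega\in W$ equals $A_1^\top u$ for some $u$ with $\|u\|\le\|\omega\|/\sigma$. If $P$ is the orthogonal projection onto $S_2(V_2)$, then
$$\|\omega-P\omega\|\le\|(A_1-A_2)^\top u\|\le\varepsilon\|\omega\|. \tag{9}$$

**Localization.** Divide $\Omega$ into half-open blocks of side $1/J$, where the integer $J\ge1$ will be chosen below. Call a patch *cut* if it is not contained in one block. Grid $i$ has at most $d(J-1)n_i^{d-1}$ cut patches.

Let $W_0$ consist of those $\omega\in W$ such that $\omega$ vanishes on the cut patches of grid 1 and $P\omega$ vanishes on those of grid 2. Each patch imposes at most $m$ linear conditions, so
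$$\dim W\le\dim W_0+Cm(J-1)n^{d-1}. \tag{10}$$

**Tilting.** Apply Lemma 10 to $V_2$ with $\lambda=J\ell/(2d)$, and define
$$w(x)=\exp\big(\beta\cdot(x\bmod 1/J)\big).$$
Then $1\le w\le\varepsilon^{-1/2}$. On an uncut patch with corner $h$, we have $w(h+y)=w(h)e^{\beta\cdot y}$. For $\omega\in W_0$, it follows that
$$f=w\omega\in S_1(V_1^\beta),\qquad f'=wP\omega\in S_2(V_2^\beta).$$
By (9), $\|f-f'\|\le\sqrt\varepsilon\,\|f\|\le\|f\|/10$. With $Z=\pi_2^{-1}(U)$, Lemma 10 applied on each patch gives
$$\|1_{Z^c}f\|\le\|f-f'\|+\|f'\|/10\le0.21\|f\|.$$
In particular, $\|1_Zf\|^2\ge\|f\|^2/2$.

**Counting.** Let $\Pi_1$ be the orthogonal projection onto $V_1^\beta$. Summing the last inequality over an orthonormal basis of $wW_0\subseteq S_1(V_1^\beta)$ gives
$$\dim W_0\le2\sum_{y\in\mathbb Y_1}\Pi_1(y,y)\,\big|\{h\in H_1:h+y\in Z\}\big|.$$
For fixed $y$, coprimality makes the points $\pi_2(h+y)$ distinct. They lie in a translate of $(n_1n_2)^{-1}\mathbb Z^d$, so each cube of $U$ contains at most $(1+\eta n_1n_2)^d$ of them. Since $\operatorname{tr}\Pi_1\le m$,
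$$\dim W_0\le4m^2(1+\eta n_1n_2)^d\le Cm^2+Cm^{d+2}M\Big(\frac n{J\ell}\Big)^{d/2}. \tag{11}$$

Choose $J=\lceil\theta n\rceil$ with $\theta=m^2\ell^{-d/(d+2)}$. The last term of (10) is at most $Cm^3M\ell^{-d/(d+2)}$, and the last term of (11) is at most $Cm^2M\ell^{-d/(d+2)}$. This proves (5). □

### B.7 PROOFS OF PROPOSITIONS 4 AND 5

*Proof of Proposition 4.* First let $v$ be a polynomial in the open set of agreement. The space
$$\mathcal L_v=\operatorname{span}\{x^\alpha\,\partial_aL_j(x,v(x)):\ |\alpha|\le K,\ 1\le j\le d_{\rm lift}\},$$
where $\partial_a$ differentiates in the field value, consists of analytic functions and has dimension at most $m_0$.

By the chain rule on grid $i$, the derivative of any output value is $u\mapsto\int_\Omega\omega_iu$, where $\omega_i$ agrees on each patch with an element of $\mathcal L_v$. Exact invariance gives $\omega_1=\omega_2$ almost everywhere.

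Consider two patches of grid 1 that share a face. By coprimality, that face does not lie in a grid hyperplane of grid 2. Some patch of grid 2 therefore overlaps both in open sets. By analyticity, the corresponding elements of $\mathcal L_v$ coincide. The patches are connected through their faces, so $\omega_1$ is a single element of $\mathcal L_v$. Hence the derivative has rank at most $m_0$.

Polynomials are dense in $C^s([0,1]^d)$, the derivative is continuous in $v$, and rank is lower semicontinuous. The bound thus holds throughout the open set.

For the error, take the fields $v_z$ and points $y_j$ of Lemma 9 with $R=m_0$. The map from $z$ to the predictions at the $y_j$ is $C^1$ and has singular Jacobian everywhere, so its image is null. The fixed-point argument of that lemma shows that the error is at least $\delta=c_{d,s}(m_0+1)^{-s/d}$. □

*Proof of Proposition 5.* Put $q=\min_in_i$. Divide $\Omega$ into $q^d$ half-open *anchor cubes*, and color them by the parities of their indices. Let $F(v)$ list the sums of $v$ over the source points in each anchor cube. This linear map has rank $q^d$.

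A patch of side at most $1/q$ meets at most one anchor cube of each color. Let its token record the sum of $v$ over each of the $2^d$ colors within the patch. Adding the appropriate token entries recovers $F(v)$ on every grid. This proves (a).

For (b), choose an input $v_0$ with distinct values at all source points. On each grid, its patches are distinct vectors of $\mathbb R^{\mathbb Y_i}$. Choose smooth cutoff functions with disjoint supports, each equal to one near one of these vectors. Multiply each cutoff by the linear encoder from (a) for the corresponding patch, and add. The result is a shared $C^\infty$ encoder that produces the tokens of (a) for all inputs near $v_0$. □
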